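\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\wt}{\widetilde}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step #1.}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Finite Codimensional Controllability of Waves in Stationary Lipschitz Media: Geometric Control Suffices in Dimension Two, but Not in Higher Dimensions}
\author{Claude}
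\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the geometric control condition implies finite codimensional exact controllability for Dirichlet wave equations with a Lipschitz metric and bounded measurable first order coefficients, all independent of time. The potential is bounded and may depend on time, and rays are understood in the sense of Filippov. In space dimension two the answer is yes, at every time larger than the geometric control time. The controllability is exact if the potential is also independent of time. In every dimension $n\ge3$ the answer is no. We give an example with the Euclidean metric, a convex domain and a Lipschitz density, in which the reachable space has infinite codimension at all times and the Pontryagin type maximum principle fails for a minimum norm problem with fixed endpoints. The positive result holds in all dimensions if the first order coefficients and the derivatives of the metric are continuous outside sets of arbitrarily small two dimensional Hausdorff content. An example on a flat two dimensional torus shows that the first order coefficients cannot be allowed to depend on time.
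\end{abstract}

\noindent{\bf Key Words}. Finite codimensional controllability, wave equation, geometric control condition, Lipschitz coefficients, endpoint state constraint.

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93B07, 35L05, 49K20.

\section{Introduction}

Since the works of Rauch and Taylor \cite{RT} and of Bardos, Lebeau and Rauch \cite{BLR}, the control theory of waves has been guided by one principle. A wave equation should be controllable from a region $\omega$ if every ray of geometric optics meets $\omega$ within the given time. This is the geometric control condition (GCC for short). Consider, on a compact manifold $M$ of dimension $n$ with a metric $g$, the system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_{tt}-\Delta_gy+b_0(x)y_t+b(x)\cdot\nabla y+a(t,x)y=\chi_\omega u &\mbox{in }Q=(0,T)\times M,\\[1mm]
y=0&\mbox{on }(0,T)\times\pa M,\\[1mm]
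y(0)=y_0,\ y_t(0)=y_1&\mbox{in }M.
\end{array}\right.
\end{equation}
Here $u\in L^2(Q)$ is the control and $(y,y_t)$ is the state. The exact controllability of \eqref{sys} consists of two separate issues.

The first one is {\it finite codimensionality}: is the reachable space closed and of finite codimension? Liu, L\"u and Zhang \cite{LLZ} singled out this property. They showed that it is equivalent to a G{\aa}rding type inequality for the adjoint system, and that it provides the nontrivial multiplier in the maximum principle for problems with fixed endpoints (see also \cite{LLZZ}). For the Euclidean metric and $b_0=0$, $b=0$, they proved that it follows from GCC for every bounded potential $a$, and that GCC is necessary under a transversality assumption.

The second one is {\it unique continuation}: is the codimension zero? It is now known that this may fail under GCC for smooth time dependent potentials (\cite{FLL,LiaoLZZ}). In those examples the codimension is still finite.

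This paper is about the first issue. The abstract theory in \cite{LLZ} allows any bounded perturbation of the generator, hence any bounded measurable $b_0$ and $b$. However, the verification of the G{\aa}rding type inequality there uses that a potential acts compactly, which a first order term does not. Such terms cannot be avoided in a Lipschitz medium. Indeed, if $\varrho$ and the matrix $\mathsf A$ are Lipschitz and uniformly positive, the equation
\begin{equation}\label{medium}
\varrho(x)y_{tt}-\dv(\mathsf A(x)\nabla y)=0
\end{equation}
has the form \eqref{sys} with the Lipschitz metric $g=\varrho\mathsf A^{-1}$ and a coefficient $b$ that is only bounded.

Let us recall what is known for rough coefficients. The sufficiency of GCC was extended to $C^2$ metrics by Burq \cite{Burq}. Burq, Dehman and Le Rousseau \cite{BDL1,BDL2} extended it to $C^1$ metrics and densities, and to their small Lipschitz perturbations. For H\"older coefficients, observability may fail already when $n=1$ (Castro and Zuazua \cite{CZ}; see \cite{FZ} for finer one dimensional results). Rough coefficients can also be treated under multiplier conditions, which are more restrictive than GCC (e.g., \cite{DE,EIMO}). To our knowledge, whether GCC suffices for general Lipschitz media has been open for every $n\ge2$, even when $g$ is Euclidean.

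We show that the answer depends on the dimension. For a Lipschitz metric, rays are Filippov solutions of the geodesic equation (Definition \ref{ray}). For a smooth metric, the classical GCC implies ours.
\begin{itemize}
\item[1)] Let $n=2$, let $g$ be Lipschitz, and let $b_0,b,a$ be bounded and measurable. If GCC holds in time $T_0$, then \eqref{sys} is finite codimensional exactly controllable at every time $T>T_0$. It is exactly controllable if $a$ is independent of $t$ (Corollary \ref{cor2}).
\item[2)] For every $n\ge3$ this is false. In a suitable convex domain satisfying GCC, there is a Lipschitz $\varrho$ such that \eqref{medium}, with $\mathsf A=\varrho I$, is not finite codimensional exactly controllable at any time. Observability fails even with an arbitrary loss of derivatives, and the maximum principle fails for a minimum norm problem (Theorem \ref{ex1}).
\item[3)] The conclusion of 1) holds in any dimension if $\nabla g$, $b_0$ and $b$ are continuous outside sets of arbitrarily small two dimensional Hausdorff content (Theorem \ref{main}). The exponent two is optimal, since the density in 2) is smooth outside a bounded piece of a two dimensional plane.
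\item[4)] If $b_0$ and $b$ may depend on time, then 1) fails on a flat two dimensional torus (Theorem \ref{ex2}).
\end{itemize}

The mechanism is as follows. A bounded coefficient which oscillates at the wavelength transfers energy between directions at a rate of order one. By Lusin's theorem, one fixed coefficient can do this at arbitrarily high frequencies only on sets of small measure. In the plane, two transversal waves cannot concentrate on the same small set. Thus only backscattering survives, and it keeps the energy on the same unoriented ray. In higher dimensions, two transversal waves can share a thin slab.

Several tools are borrowed. Our estimate for transversal waves is a version for Lipschitz metrics of the planar bilinear estimate going back to \cite{Fef}. We prove it with the interaction functional of Glimm and Bony \cite{Glimm,Bony}, in the spirit of \cite{PV}. The use of semiclassical measures and the treatment of diffractive points follow \cite{GL,Burq,BDL2}. Doubling a manifold to obtain a Lipschitz metric is used, for instance, in \cite{SS}, and the superposition principle comes from \cite{AGS,Man}. Resonant oscillating coefficients on shrinking sets appear in \cite{CZ}, and the shape of our example is Tartar's square \cite{Tartar}. The key new points are the description of the scattering by a measurable coefficient (Lemma \ref{struct}), and the termination of one standing wave by means of another one (Lemma \ref{quasi}).

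Section \ref{s2} collects notions and preliminary results. Section \ref{s3} contains the controllability theorem, and Section \ref{s4} applies it to optimal control. The two examples are constructed in Section \ref{s5}. Two technical facts are proved in the Appendix.

\section{Notations, notions and preliminary results}\label{s2}

Let $M$ be a compact connected smooth manifold of dimension $n\ge2$ with smooth, possibly empty, boundary. The main example is the closure of a smooth bounded domain in $\R^n$. Let $g$ be a Lipschitz Riemannian metric, and $\omega\subseteq M$ a nonempty relatively open set. The functions $b_0$, $a$ and the vector field $b$ in \eqref{sys} are real, bounded and measurable. Repeated indices are summed.

Put $Y=H_0^1(M)\times L^2(M)$. Define $\LL:L^2(Q)\to Y$ by $\LL u=(y(T),y_t(T))$, where $y$ solves \eqref{sys} with zero initial data.

\begin{definition}
The system \eqref{sys} is finite codimensional exactly controllable at time $T$ if the range of $\LL$ is closed and has finite codimension in $Y$.
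\end{definition}

\begin{lemma}[{\cite[Theorems 3.2 and 3.3]{LLZ}}]\label{gard}
This property holds if and only if there are a constant $C$ and a compact operator $K$ from $Y$ to a Banach space such that
\begin{equation}\label{G}
|\Phi_T|_Y\le C|\LL^*\Phi_T|_{L^2(Q)}+|K\Phi_T|,\qquad\forall\ \Phi_T\in Y.
\end{equation}
\end{lemma}

Next, we define rays. In collar coordinates $(x',x_n)$, the $g$-normal to $\pa M$ is spanned by $\pa_n+m(x')$, where $m$ is a Lipschitz vector field on $\pa M$. We arrange once and for all that $m=0$. If $m$ is smooth, this is a choice of the collar, and for smooth $g$ we take the geodesic collar. In general, we pull the equation back by
$$
(x',s)\mapsto\big(\exp_{x'}\big(s\chi(s)m_s(x')\big),s\big).
$$
Here $m_s$ is a mollification of $m$ at scale $s$, $\chi$ is a cut-off with small support which equals $1$ near $0$, and $\exp$ refers to a smooth metric on $\pa M$. The first derivatives of $m_s$ in $(x',s)$ are bounded and the second ones are $O(1/s)$. Hence this map is a $C^{1,1}$ diffeomorphism, and the form of \eqref{sys} is preserved. All the notions below refer to the normalized equation.

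Let $\wt M$ be the double of $M$ (and $\wt M=M$ if $\pa M=\emptyset$). Extend $g$, $b_0$ and $b$ so that they are invariant under the reflection. Since $m=0$, the metric is Lipschitz on $\wt M$. In a chart, let $\mathcal K(x)$ be the intersection over $r>0$ of the closed convex hulls of the essential range of $(\nabla g^{ik})_{i,k}$ on the ball $B(x,r)$. Set
$$
\mathcal H(x,\xi)=\Big\{\Big(g^{-1}(x)\xi,\ -\tfrac12G^{ik}\xi_i\xi_k\Big)\ \Big|\ (G^{ik})_{i,k}\in\mathcal K(x)\Big\}.
$$
This convex set is the Filippov regularization \cite{Fil} of the geodesic vector field on $T^*\wt M$, and it does not depend on the chart. Let $\mathcal D$ be the set of {\it diffractive} covectors. These are the $(x^0,\xi)$ with $x^0_n=\xi_n=0$ such that, for some $c>0$,
\begin{equation}\label{diff}
\pa_ng^{ik}(x)\xi_i\xi_k\le-c\quad\mbox{for a.e. $x$ near $x^0$ with }x_n>0.
\end{equation}

\begin{definition}\label{ray}
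A ray is a Lipschitz curve $s\mapsto(x(s),\xi(s))\in T^*\wt M$ with $|\xi|_g=1$ such that, for a.e. $s$, $(\dot x,\dot\xi)\in\mathcal H(x,\xi)$ and $(x,\xi)\notin\mathcal D$. We say that GCC holds in time $T_0$ if, for every ray on an interval of length $T_0$, the projection of $x(\cdot)$ to $M$ meets $\omega$.
\end{definition}

\begin{remark}\label{smooth}
The rays do not depend on $b_0$, $b$ or $a$. If $g$ is smooth, they project to generalized geodesics in the sense of Melrose and Sj\"ostrand (see the Appendix), so the condition of \cite{BLR} implies ours. If $g$ is $C^1$ and $\pa M=\emptyset$, they are the integral curves used in \cite{BDL1}.
\end{remark}

We shall use the following condition.

\medskip
\noindent{\bf (Q)} For each $\e>0$ there is a union $E$ of countably many open balls, with radii satisfying $\sum_jr_j^2<\e$, outside which the functions $\pa_lg^{ik}$, $b_0$ and $b^i$ (in local coordinates on $M$) agree a.e. with continuous functions.

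\medskip
For $n=2$, {\bf (Q)} {\it always holds}, by Lusin's theorem. For any $n$, it holds if these functions are continuous outside a set of zero two dimensional Hausdorff measure.

We end this section with two lemmas of known type.

\begin{lemma}\label{inter}
Let $J_j=(m_j,p_j)$, $j=1,2$, be smooth vector fields on $\R^2$, integrable together with all their derivatives, with $m_j\ge0$. Then
$$
\int_{\R^2}(p_1m_2-m_1p_2)\le2|\dv J_1|_{L^1}|\dv J_2|_{L^1}.
$$
\end{lemma}

\begin{proof}
Denote the variables by $(s,r)$ and put $d_j=\dv J_j$. Then $\int m_j(s,r)dr\le|d_j|_{L^1}$ for each $s$. The function $I(s)=\iint_{r<r'}m_1(s,r)m_2(s,r')drdr'$ tends to zero at $\pm\infty$, and
$$
I'(s)=-\int(p_1m_2-m_1p_2)dr+\iint_{r<r'}\big[d_1(s,r)m_2(s,r')+m_1(s,r)d_2(s,r')\big]drdr'.
$$
It remains to integrate in $s$.
\end{proof}

\begin{lemma}\label{super}
Let $\sigma$ be a finite positive measure with compact support in $\R^N$, and $V$ a bounded Borel vector field with $|\dv(V\sigma)|\le C\sigma$. For each $S>0$ there is a positive measure on $C([-S,S];\R^N)$, carried by integral curves of $V$, whose marginal at time $s$ is at most $e^{C|s|}\sigma$ and equals $\sigma$ for $s=0$.
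\end{lemma}

The proof of Lemma \ref{super} is recalled in the Appendix.

\section{Finite codimensional exact controllability}\label{s3}

The main result of this section is the following.

\begin{theorem}\label{main}
Assume that {\bf (Q)} holds and that GCC holds in time $T_0$. Then, for every $T>T_0$:

\smallskip
\noindent{\bf (1)} The system \eqref{sys} is finite codimensional exactly controllable at time $T$.

\smallskip
\noindent{\bf (2)} If $a$ is independent of $t$, it is exactly controllable at time $T$.
\end{theorem}

\begin{corollary}\label{cor2}
If $n=2$ and GCC holds in time $T_0$, both conclusions hold for every $T>T_0$, with $g$ merely Lipschitz and $b_0,b,a$ merely bounded and measurable.
\end{corollary}

\subsection{High frequency solutions}

Let $h\to0$ along a sequence, and write $D=-i\pa$. Consider functions $\phi=\phi^h\in L^2(\R;H_0^1(M))$ whose Fourier transforms in $t$ are supported in $[1/(2h),2/h]$, and such that
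\begin{equation}\label{seq}
\left\{\begin{array}{l}
|\phi|_{L^2(\R\times M)}+|h\nabla\phi|_{L^2(\R\times M)}\le C,\\[1mm]
h^2\big(\phi_{tt}-\Delta_g\phi-b_0\phi_t-\dv(b\phi)\big)=o(h)\quad\mbox{in }L^2(Q).
\end{array}\right.
\end{equation}
Put $\delta=(T-T_0)/4$. The aim of this subsection is to prove:

\begin{proposition}\label{hf}
Under the assumptions of Theorem \ref{main}, if $\phi\to0$ in $L^2((\delta,T-\delta)\times\omega)$, then $\phi\to0$ in $L^2(I\times M)$ for every compact interval $I\subset(T/2-\delta,T/2+\delta)$.
\end{proposition}

We pass to subsequences freely. The odd extension of $\phi$ satisfies \eqref{seq} on $\wt M$. Fix a finite atlas, using collar coordinates near $\pa M$. In each chart, extend the $g^{ik}$ to bounded Lipschitz functions on $\R^n$, and write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\R^{1+n})$. Put $z=(t,x)$, $\eta=(\tau,\xi)$ and
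$$
P=hD_i\,g^{ik}\,hD_k-(hD_t)^2.
$$
With $c^k=g^{ik}\pa_i\log\sqrt{\det g}$, we have
\begin{equation}\label{loc}
h^{-1}P\phi=b_0h\pa_t\phi+c^kh\pa_k\phi+h\pa_k(b^k\phi)+o_{L^2}(1).
\end{equation}

The third term on the right need not be in $L^2$, so we also use
$$
\wt\phi=\phi-h(1-h^2\Delta_g)^{-1}h\dv(b\phi).
$$
It has the same localization in time frequency. The difference $\phi-\wt\phi$ and its derivatives $h\nabla_{t,x}(\phi-\wt\phi)$ are $O(h)$ in $L^2$, and $P\wt\phi=O(h)$ in $L^2$ for $0<t<T$. By elliptic regularity for Lipschitz coefficients, $(hD)^\alpha\wt\phi$ is bounded in $L^2((0,T)\times\wt M)$ for $|\alpha|\le2$.

Let $\mu$ be a semiclassical measure of $\phi$, and hence of $\wt\phi$, on $T^*((0,T)\times\wt M)$ (see \cite[Chapter 5]{Zw}). Thus
$$
\langle\Op(q_1)\phi,\Op(q_2)\phi\rangle\to\int q_1\bar q_2\,d\mu
$$
for smooth compactly supported symbols over a chart. Here we choose the charts so that a fixed smooth density on $\wt M$, a product in the collar, is the Lebesgue measure. Since $g$ is continuous, $\mu$ is supported in $\{|\xi|_g=\tau\in[1/2,2]\}$. By the bounds on $\wt\phi$, no mass of $\phi$ or $h\nabla_{t,x}\phi$ escapes to $|\eta|=\infty$. Hence the projection of $\mu$ is the weak limit of $|\phi|^2$. Also, for any cut-off $\zeta(z)$ and $|\alpha|\le1$,
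\begin{equation}\label{cpt}
(hD)^\alpha(\zeta\phi)=\Op(\zeta\eta^\alpha\chi)\phi+o_{L^2}(1),
\end{equation}
where $\chi(\eta)$ is a cut-off equal to $1$ on a large ball.

If $\psi(\eta)=\int\check\psi(z')e^{-iz'\cdot\eta}dz'$ and $f$ is Lipschitz, writing $f(z)-f(z-hz')$ as an integral gives
\begin{equation}\label{comm}
h^{-1}[f,\psi(hD)]=\int\!\!\int_0^1\check\psi(z')\,e^{-isz'\cdot hD}\,(z'\cdot\nabla f)\,e^{-i(1-s)z'\cdot hD}\,ds\,dz'.
\end{equation}
In particular, this operator has norm at most $|\nabla f|_{L^\infty}\int|z'||\check\psi(z')|dz'$ on $L^2$.

Four lemmas are needed. The first one says that transversal waves do not concentrate together.

\begin{lemma}\label{bil}
Let $x^0$ be a point of a chart and let $\xi^1,\xi^2$ be linearly independent. There are $r>0$ and a linear map $\pi:\R^n\to\R^2$ with the following property. If
$$
v_j=\chi_j(hD)(\zeta_j\wt\phi),\qquad\zeta_j\in C_0^\infty\big((0,T)\times B(x^0,r)\big),\quad\chi_j\in C_0^\infty\big(\R\times B(\xi^j,r)\big),
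$$
then, for all open $E\subseteq\R^n$ and with $C$ independent of $h$ and $E$,
\begin{equation}\label{star}
\int_{\R\times E}|v_1||v_2|\,dtdx\le C\big(\operatorname{meas}\pi(E)\big)^{1/2}.
\end{equation}
If the last component of $g^{-1}(x^0)\xi^1$ is not zero, then also $\int_{|x_n|<\e}|v_1|^2dtdx\le C\e$ for all $\e>0$.
\end{lemma}

\begin{proof}
Modify $g^{ik}$ outside $B(x^0,r)$ so that it remains Lipschitz and differs from $g^{ik}(x^0)$ by $O(r)$ everywhere. This does not change $P(\zeta_j\wt\phi)$. By \eqref{comm}, $Pv_j=O(h)$ in $L^2(\R^{1+n})$. Set
$$
e_j(x)=\int|v_j|^2dt,\qquad J_j^i(x)=\operatorname{Re}\int g^{ik}(hD_kv_j)\,\bar v_j\,dt.
$$
Then $h\dv J_j=-\operatorname{Im}\int(Pv_j)\bar v_jdt$. Hence $\dv J_j$ is bounded in $L^1(\R^n)$.

We average $J_j$ to make it point in a fixed direction. For a function $k$ on $\R^n$, write $k_\ell=\ell^{-n}k(\cdot/\ell)$ with $\ell=h/r$. Let $\kappa(x)=(1+|x|^2)^{-(n+1)/2}$ and $\rho_j=\kappa_\ell*e_j$. In view of the spectrum of $v_j$, the functions $v_j$ and $r^{-1}(hD_x-\xi^j)v_j$ are convolutions in $x$ of $v_j$ with kernels bounded by $k_\ell$, for a fixed rapidly decreasing $k\ge0$. Since $k\le C\kappa$ and $\kappa*k\le C\kappa$, the Cauchy--Schwarz inequality gives
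$$
e_j\le C\rho_j,\qquad\kappa_\ell*\int|(hD_x-\xi^j)v_j|^2dt\le Cr^2\rho_j.
$$
Therefore, with $C$ independent of $r$ and $h$,
\begin{equation}\label{cone}
\big|\kappa_\ell*J_j-\rho_j\,g^{-1}(x^0)\xi^j\big|\le Cr\rho_j.
\end{equation}

Choose $\pi$ which maps $g^{-1}(x^0)\xi^1$ to $(1,1)$ and $g^{-1}(x^0)\xi^2$ to $(1,-1)$. Let $\bar\rho_j$ and $(m_j,p_j)$ be the push-forwards under $\pi$ of the density $\rho_j$ and of the vector density $\kappa_\ell*J_j$. The divergence of $(m_j,p_j)$ is bounded in $L^1(\R^2)$. For small $r$, \eqref{cone} gives $m_j\ge0$ and $p_1m_2-m_1p_2\ge\bar\rho_1\bar\rho_2$. By Lemma \ref{inter}, $\int\bar\rho_1\bar\rho_2\le C$. Now \eqref{star} follows from
$$
\int_{\R\times E}|v_1||v_2|\le C\int_E\sqrt{\rho_1\rho_2}\le C\int_{\pi(E)}\sqrt{\bar\rho_1\bar\rho_2}.
$$

Finally, the flux of $\kappa_\ell*J_1$ through any hyperplane $\{x_n=\mbox{const}\}$ is bounded by $|\dv(\kappa_\ell*J_1)|_{L^1}$. Under the last assumption and for small $r$, \eqref{cone} shows that this flux controls $\int\rho_1dx'$. This proves the last assertion.
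\end{proof}

Put
$$
\iota(t,x,\tau,\xi)=(t,x,\tau,-\xi),\qquad\sigma=\mu+\iota_*\mu.
$$
In each chart, let $\mathcal F$ be the real linear span of the functions $\pa_lg^{ik}$, $b_0$, $b^k$ and $c^k$. The next lemma says that these coefficients produce only backscattering.

\begin{lemma}\label{struct}
Along a subsequence, for each $f\in\mathcal F$ there are $f^\sharp\in L^\infty(\mu)$ and a complex measure $\nu_f$ with $|\nu_f|\le|f|_{L^\infty}\sigma$, such that for all smooth compactly supported symbols over the chart,
\begin{equation}\label{B}
\lim_{h\to0}\langle f\Op(q_1)\phi,\Op(q_2)\phi\rangle=\int f^\sharp q_1\bar q_2\,d\mu+\int q_1\,(\bar q_2\circ\iota)\,d\nu_f.
\end{equation}
Moreover, $\big((\nabla g^{ik})^\sharp\big)_{i,k}\in\mathcal K(x)$ holds $\mu$-a.e., and $\xi_m\nu_{\pa_lg^{ik}}=\xi_l\nu_{\pa_mg^{ik}}$ for all indices.
\end{lemma}

\begin{proof}
By a diagonal argument, we may assume that the limit $B_f(q_1,q_2)$ on the left exists. It is bounded by $|f|_{L^\infty}|q_1|_{L^2(\mu)}|q_2|_{L^2(\mu)}$, so $B_f$ extends to a bounded form on $L^2(\mu)$. The rest of the proof has three steps.

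\step1 Let $p_j=(z_j,\tau_j,\xi^j)$, $j=1,2$, with $p_2\ne p_1$ and $p_2\ne\iota p_1$. We show that $B_f(q_1,q_2)=0$ if each $q_j$ is supported close enough to $p_j$. By density, we may take $q_j=\zeta_j(z)\chi_j(\eta)$. Then $B_f(q_1,q_2)=\lim\langle fv_1,v_2\rangle$, where $v_j=\chi_j(hD)(\zeta_j\wt\phi)$.

The claim is clear if $z_1\ne z_2$ or if one of the $p_j$ is outside $\supp\mu$. If $\tau_1\ne\tau_2$, it holds by orthogonality, because $f$ is independent of $t$. In the remaining case $|\xi^1|_g=|\xi^2|_g\ne0$ and $\xi^2\ne\pm\xi^1$, so that Lemma \ref{bil} applies.

By {\bf (Q)}, outside an open set $E$ with $\operatorname{meas}\pi(E)\le C\e$, the function $f$ equals $f_1+f_2\sgn x_n$ a.e. Here $f_1$ and $f_2$ are continuous, they are bounded independently of $\e$ after truncation, and $f_2=0$ in interior charts. By \eqref{star}, this replacement changes $\langle fv_1,v_2\rangle$ by $O(\e^{1/2})$. A continuous coefficient contributes zero in the limit, since $q_1\bar q_2=0$. Approximating $f_2$ uniformly by smooth functions and absorbing them in $\zeta_1$, we are left with $f=\sgn x_n$ and a base point on $\pa M$.

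If $\xi^1$ and $\xi^2$ have different tangential parts, then $\langle(\sgn x_n)v_1,v_2\rangle=0$ by orthogonality. Otherwise $\xi_n^1=-\xi_n^2\ne0$. Then the last assertion of Lemma \ref{bil} allows us to replace $\sgn x_n$ by a continuous function with an arbitrarily small error. This proves the claim.

\step2 By a partition of unity and the regularity of $\mu$, Step 1 gives $B_f(1_E,1_F)=0$ for Borel sets with $E\cap(F\cup\iota F)=\emptyset$. Since $\xi\ne0$ on $\supp\sigma$, this set is a disjoint union of Borel sets $X_+$ and $X_-=\iota X_+$. On each of $X_\pm$, the set functions
$$
\nu_f^0(E)=B_f(1_E,1_E),\qquad\nu_f(E)=B_f(1_E,1_{\iota E})
$$
are therefore additive. They are bounded by $|f|_{L^\infty}\mu(E)$ and $|f|_{L^\infty}\sigma(E)$, respectively. Thus they define measures, and $\nu_f^0=f^\sharp\mu$. The formula \eqref{B} for $B_f$ holds for simple functions, hence in general.

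\step3 The map $f\mapsto f^\sharp$ is linear. If $f\le c$ a.e. on a ball, then $B_f(q,q)\le c|q|^2_{L^2(\mu)}$ for $q$ supported over this ball, so $f^\sharp\le c$ there. Using countably many balls and linear functionals, we get the assertion on $\mathcal K(x)$.

Finally, let $F=\Op(q_1)\phi\,\overline{\Op(q_2)\phi}$. Integration by parts gives $\int\pa_lg^{ik}\,hD_mF=\int\pa_mg^{ik}\,hD_lF$. By \eqref{B}, the left side tends to $2\int\xi_mq_1(\bar q_2\circ\iota)\,d\nu_{\pa_lg^{ik}}$, and similarly for the right side. This proves the last assertion.
\end{proof}

\begin{lemma}\label{transp}
There is a bounded Borel vector field $V=(V_t,V_\tau,V_x,V_\xi)$ such that
\begin{equation}\label{tr}
\Big|\int Vq\,d\sigma\Big|\le C\int|q|\,d\sigma,\qquad\forall\ q\in C_0^\infty\big(T^*((0,T)\times\wt M)\big),
\end{equation}
and, $\sigma$-a.e.,
\begin{equation}\label{incl}
|V_t|\le1,\qquad V_\tau=0,\qquad(V_x,V_\xi)\in\tau^{-1}\mathcal H(x,\xi).
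\end{equation}
\end{lemma}

\begin{proof}
The conditions \eqref{incl} are convex, so by a partition of unity in $x$ it suffices to work in one chart. Let $q=\varphi(z)\psi(\eta)$ be real, $A=\varphi\,\psi(hD)$ and $v=\zeta\phi$, where the cut-off $\zeta$ equals $1$ near $\supp\varphi$. Then
\begin{equation}\label{id}
\frac ih\big(\langle Av,Pv\rangle-\langle Pv,A^*v\rangle\big)=\frac ih\big\langle[P,\varphi]\psi(hD)v,v\big\rangle+\frac ih\big\langle[g^{jk},\psi(hD)]hD_kv,hD_j(\varphi v)\big\rangle.
\end{equation}
By \eqref{loc}, \eqref{cpt} and \eqref{B}, the left side tends to the integral of $q$ against a fixed measure bounded by $C\sigma$. The first term on the right involves only continuous coefficients, and it tends to $\int(2g^{jk}\xi_k\pa_jq-2\tau\pa_tq)\,d\mu$.

In the last term we insert \eqref{comm}, apply \eqref{B} for fixed $(z',s)$, and use dominated convergence. Since $i\int\check\psi(z')z'e^{-iz'\cdot\eta}dz'=-\nabla\psi(\eta)$, the limit is
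$$
-\int\xi_j\xi_k(\pa_lg^{jk})^\sharp\,\pa_{\xi_l}q\,d\mu+\int\varphi\,\xi_j\xi_k\Big(\int_0^1(\pa_{\xi_l}\psi)(\tau,(1-2s)\xi)\,ds\Big)d\nu_{\pa_lg^{jk}}.
$$
By Lemma \ref{struct}, $\nu_{\pa_lg^{jk}}=\xi_l\nu^{jk}$ with $|\nu^{jk}|\le C\sigma$. Hence the second integral equals $\frac12\int\xi_j\xi_k(q-q\circ\iota)\,d\nu^{jk}$, which contains no derivative of $q$.

Sums of products $\varphi\psi$ are dense among test functions. Therefore $|\int V_1q\,d\mu|\le C\int|q|\,d\sigma$ for all $q$, where
$$
V_1=-2\tau\pa_t+2g^{jk}\xi_k\pa_j-\xi_j\xi_k(\pa_lg^{jk})^\sharp\pa_{\xi_l}.
$$
Applying this to $q\circ\iota$, we get $|\int V_2q\,d(\iota_*\mu)|\le C\int|q|\,d\sigma$, where
$$
V_2=2\tau\pa_t+2g^{jk}\xi_k\pa_j-\xi_j\xi_k\big((\pa_lg^{jk})^\sharp\circ\iota\big)\pa_{\xi_l}.
$$
Define $V$ by $2\tau V\sigma=V_1\mu+V_2\,\iota_*\mu$. It satisfies \eqref{tr}. It is a convex combination of $V_1/(2\tau)$ and $V_2/(2\tau)$, so it satisfies \eqref{incl}.
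\end{proof}

\begin{lemma}\label{nodiff}
$\sigma(\{(x,\xi)\in\mathcal D\})=0$.
\end{lemma}

\begin{proof}
As $\mathcal D$ is symmetric in $\xi$, it suffices to treat $\mu$. Let $(x^0,\xi^0)\in\mathcal D$. Take a real cut-off $\zeta(t,x)$, even in $x_n$ and supported over the neighborhood in \eqref{diff}. Take a real cut-off $\psi(\xi')$ supported within distance $r$ of $\xi^0$, and an even $\chi\in C_0^\infty((-1,1);[0,1])$ with $\chi(0)=1$. For $0<\e<r$, set
$$
v=\chi(hD_n/\e)\psi(hD_{x'})(\zeta\wt\phi).
$$
This function is odd in $x_n$. By \eqref{comm}, $|Pv|_{L^2}\le Ch/\e$ with $C$ independent of $\e$. Integration by parts gives
$$
2\operatorname{Re}\int_{x_n>0}Pv\,\pa_n\bar v=\int_{x_n=0}g^{nn}|h\pa_nv|^2-\int_{x_n>0}\pa_ng^{ik}\,hD_iv\,\overline{hD_kv}.
$$
We have $|(hD_x-\xi^0)v|_{L^2}\le2r|v|_{L^2}$. Hence, for $r$ small, \eqref{diff} yields
$$
\frac c4|v|^2_{L^2}\le\frac C\e|hD_nv|_{L^2}+o(1).
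$$
Letting $h\to0$, we get $\int_{\xi_n=0}\zeta^2\psi^2d\mu\le C\mu(\{0<|\xi_n|<\e\})^{1/2}$, the last set being taken over the chart. The right side tends to zero with $\e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hf}]
It suffices to show that $\sigma(\{|t-T/2|<\delta\})=0$. Suppose not. Multiply $V$ by a function in $C_0^\infty((0,T);[0,1])$ which equals $1$ on $[\delta,T-\delta]$. Then \eqref{tr} holds for all smooth $q$. Embed the phase space in some $\R^N$ and apply Lemma \ref{super} with $S=T_0/2$.

Almost every curve stays in $\supp\sigma$ and spends zero time in any given $\sigma$-null set. Hence there is an integral curve of $V$ in $\supp\sigma$ with $|t(0)-T/2|<\delta$, along which \eqref{incl} holds and $(x,\xi)\notin\mathcal D$ for a.e. $s$. Indeed, $|\dot t|\le1$ keeps $t(s)$ in $(\delta,T-\delta)$ for $|s|\le T_0/2$, where the cut-off equals $1$. Along this curve $\tau$ is constant, and $(x,\xi/\tau)$ is a ray of length $T_0$. By GCC it passes over $\omega$. But $\sigma$ vanishes over the open set $(\delta,T-\delta)\times\omega$, which is a contradiction.
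\end{proof}

\subsection{Proof of Theorem \ref{main}}

The proof has five steps. In the first three we take $a\equiv1$.

\step1 Let $L=1-\Delta_g$ with the Dirichlet condition, and give $H_0^1(M)$ the scalar product $(L\cdot,\cdot)$. The adjoint system for $\Phi=(\psi,\phi)\in C(\R;Y)$ is
\begin{equation}\label{adj}
\psi_t=\phi-L^{-1}\dv(b\phi),\qquad\phi_t=-L\psi+b_0\phi,
\end{equation}
and $\LL^*\Phi(T)=\chi_\omega\phi$. Its generator $\mathcal G$ is a bounded perturbation of a skew-adjoint operator, and has the domain $D(L)\times H_0^1(M)$. Fix real functions
$$
\chi_0\in C_0^\infty(\R),\qquad 0\ne\chi_1\in C_0^\infty(T/2-\delta,T/2+\delta),\qquad\chi_2\in C_0^\infty(0,T),
$$
with $\chi_0=1$ on $[-1,T+1]$ and $\chi_2=1$ on $[\delta,T-\delta]$. Testing the second equation in \eqref{adj} with $\chi_1^2\psi$ gives $\int\chi_1^2(L\psi,\psi)dt\le C|\chi_1\phi|_{L^2}|\Phi(T)|_Y$. The norms $|\Phi(t)|_Y$ are comparable for $t\in[0,T]$, so
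\begin{equation}\label{full}
|\Phi(T)|_Y\le C|\chi_1\phi|_{L^2(Q)}.
\end{equation}

\step2 Take a real $\beta\in C_0^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\beta(2^j\tau)^2=1$ for $\tau>0$. For $0<h\le1$, put
$$
\Phi^h=(\psi^h,\phi^h)=\beta(hD_t)(\chi_0\Phi),\qquad N_h=|\Phi^h|_{L^2(\R;Y)}+h|\Phi(T)|_Y.
$$
From $\mathcal G\Phi^h=\Phi_t^h-\beta(hD_t)(\chi_0'\Phi)$, we get $|h\nabla\phi^h|_{L^2}\le CN_h$. Also,
$$
\phi^h_{tt}+L\phi^h-b_0\phi_t^h-\dv(b\phi^h)=\beta(hD_t)\big[2(\chi_0'\phi)_t-\chi_0''\phi-b_0\chi_0'\phi\big].
$$
The right side is $O(h^\infty)|\Phi(T)|_Y$ in $L^2(Q)$. Thus $\phi^h/N_h$ satisfies \eqref{seq} for any sequence of nonzero solutions and any sequence $h\to0$. By Proposition \ref{hf} and a contradiction argument, for each $\e>0$ there are $C_\e$ and $h_\e>0$ such that all solutions satisfy
\begin{equation}\label{one}
|\chi_1\phi^h|_{L^2(Q)}\le C_\e|\chi_2\phi^h|_{L^2((0,T)\times\omega)}+\e N_h,\qquad0<h\le h_\e.
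\end{equation}

\step3 For $j=1,2$, we have $\chi_j\phi^h=\beta(hD_t)(\chi_j\phi)+O(h)|\Phi(T)|_Y$ in $L^2$. The sum of $N_h^2$ over dyadic $h\le1$ is at most $C|\Phi(T)|_Y^2$. Since $\phi$ is real, its negative frequencies are controlled by the positive ones. We square \eqref{one} and sum over dyadic $h\le h_\e$. After decreasing $h_\e$ and increasing $C_\e$, this gives
$$
|\chi_1\phi|_{L^2(Q)}\le C_\e|\phi|_{L^2((0,T)\times\omega)}+C\e|\Phi(T)|_Y+C|\widehat{\chi_1\Phi}|_{L^2((-4/h_\e,4/h_\e);Y)},
$$
where the hat is the Fourier transform in $t$ and $C$ is independent of $\e$. For each $\tau$, the operator $\Phi(T)\mapsto\widehat{\chi_1\Phi}(\tau)$ is bounded from $Y$ to $D(\mathcal G)$, hence compact on $Y$. It is norm continuous in $\tau$. So the last term is given by a compact operator. For small $\e$, \eqref{full} now yields \eqref{G}.

\step4 For a general $a$, the operator $\LL$ differs from the one for $a\equiv1$ by the response to the source $(1-a)y$. The map $u\mapsto y$ is bounded into $H^1(Q)$, hence compact into $L^2(Q)$. So the difference is compact, and \eqref{G} persists. By Lemma \ref{gard}, {\bf (1)} holds.

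\step5 Let $a$ be independent of $t$. We argue as in \cite{BLR}. The adjoint system is again autonomous. Let $\mathcal N_S$ be the space of its initial data for which $\phi=0$ on $(0,S)\times\omega$. By {\bf (1)}, it is finite dimensional for $S>T_0$, and it decreases with $S$. Hence $\mathcal N_{S_1}=\mathcal N_{S_2}$ for some $T_0<S_1<S_2<T$. This space is invariant under time translations by $s\in[0,S_2-S_1]$, and so under the generator.

If it is not zero, its complexification contains an eigenvector $(\psi,\phi)$, with some eigenvalue $\lambda$. Then $0\ne\phi\in H_0^1(M)$, $\phi=0$ in $\omega$, and
$$
-\Delta_g\phi-\dv(b\phi)+(a+\lambda^2-\lambda b_0)\phi=0.
$$
By \cite{KT}, an $H^1_{loc}$ solution of $\pa_i(g^{ik}\pa_k\phi)=V_0\phi+W_1\cdot\nabla\phi+\dv(W_2\phi)$ on a connected open set, with $g$ Lipschitz and elliptic and $V_0,W_1,W_2$ bounded, vanishes identically if it vanishes on an open subset. (For $n=2$ one may add a dummy variable.) This contradiction shows that $\mathcal N_T=\{0\}$. Thus the closed range of $\LL$ is dense, and {\bf (2)} holds. \qed

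\section{Application to optimal control problems with endpoint constraints}\label{s4}

Let $J:L^2(Q)\to\R$ be Fr\'echet differentiable. An example is the cost
$$
J(u)=\frac12\int_Q\big(q|y|^2+r|u|^2\big),\qquad q,r\in L^\infty(Q),
$$
of the linear quadratic problem in \cite[Section 6.1]{LLZ}. Fix $(y_0,y_1)$ and $(y^0,y^1)$ in $Y$, and consider:

\medskip
\noindent{\bf (P)} Minimize $J(u)$ over the controls for which the solution to \eqref{sys} satisfies $(y(T),y_t(T))=(y^0,y^1)$.

\medskip
A {\it multiplier} for an optimal control $\bar u$ is a pair $(\psi^0,\Phi_T)\in\R\times Y$ such that
\begin{equation}\label{pmp}
\psi^0J'(\bar u)+\LL^*\Phi_T=0.
\end{equation}
The Pontryagin type maximum principle, in the form of \cite[Proposition 6.1]{LLZ}, asserts that there is a nonzero multiplier.

\begin{corollary}\label{opt}
Under the assumptions of Theorem \ref{main}, in particular if $n=2$ and GCC holds in a time $T_0<T$, every optimal control of {\bf (P)} has a multiplier with $\psi^0=-1$. Then $\Phi_T$ is unique modulo a finite dimensional space, and it is unique if $a$ is independent of $t$.
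\end{corollary}

\begin{proof}
By optimality, $J'(\bar u)$ is orthogonal to $\ker\LL$. Since $\LL$ has closed range, $J'(\bar u)$ belongs to the range of $\LL^*$. By Theorem \ref{main}, $\ker\LL^*$ is finite dimensional, and it is zero in the autonomous case.
\end{proof}

\section{Two examples}\label{s5}

Both examples use the same planar figure. Let $S_1=[-1,3]\times\{1\}$, and let $S_2,S_3,S_4$ be its successive rotations by $\pi/2$ about the origin. Each $S_j$ starts perpendicularly from a side of the square $[-3,3]^2$ and ends at an interior point of $S_{j+1}$, where $S_5=S_1$.

Let $0<d<1/10$, and set
$$
R_1=[-1-d,3]\times[1-2d,1+2d],\qquad Z_1=[-1-d,-1+d]\times[1-2d,1+2d].
$$
Take $\alpha\in C_0^\infty(-2d,2d)$ with $\alpha=1$ on $[-d,d]$, and a smooth $\vartheta$ which equals $0$ on $(-\infty,-d]$ and $1$ on $[d,\infty)$. Put $\alpha_1=\vartheta(x_1+1)\alpha(x_2-1)$. Define $R_j$, $Z_j$ and $\alpha_j$ by rotation, and put
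$$
R=\bigcup_jR_j,\qquad Z=\bigcup_jZ_j,\qquad A_1=\alpha_1+\alpha_3,\qquad A_2=\alpha_2+\alpha_4.
$$
The $Z_j$ are disjoint, $Z_j\subseteq R_j\cap R_{j+1}$, and
\begin{equation}\label{junc}
\supp\pa_1A_1\subseteq Z_1\cup Z_3\subseteq\{A_2=1\},\qquad\supp\pa_2A_2\subseteq Z_2\cup Z_4\subseteq\{A_1=1\}.
\end{equation}

\subsection{Example 1. A Lipschitz density in dimension $n\ge3$}

\noindent{\bf 1) Formulation of the problem}

\medskip
Write $x=(x',x'')\in\R^2\times\R^{n-2}$. Let $\Omega=\{\sum_i\varphi(x_i)<1\}$, where $\varphi$ is smooth, even and convex, $\varphi=0$ on $[-2,2]$ and $\varphi(3)=1$. This is a smooth convex domain, a cube with rounded edges. Take the Euclidean metric and
$$
\omega=\overline\Omega\setminus\big(R\times\{|x''|\le d\}\big).
$$

For small $d$, GCC holds in time $9$, in the classical sense and hence in ours. Otherwise, letting $d\to0$, we would find a ray of length $9$ in $\bigcup_jS_j\times\{0\}$. The boundary is flat near this set, so the ray would be straight except for reflections at the outer ends. It would stay on one $S_j$ and have length at most $8$. We fix such a $d$.

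For a Lipschitz function $w$, let $A=-\Delta-\nabla w\cdot\nabla$ with the Dirichlet condition. This operator is self-adjoint and positive in $L^2(\Omega,e^wdx)$, whose norm we denote by $|\cdot|$. Consider
\begin{equation}\label{sys2}
y_{tt}+Ay=\chi_\omega u.
\end{equation}
This is \eqref{sys} with $b=-\nabla w$ and $b_0=a=0$. It corresponds to \eqref{medium} with $\varrho=e^w$ and $\mathsf A=\varrho I$.

\begin{theorem}\label{ex1}
Let $n\ge3$, and let $\Omega$ and $\omega$ be as above. There is a real Lipschitz function $w$, compactly supported in $\Omega$ and smooth outside $Z\times\{0\}$, with the following properties.

\smallskip
\noindent{\bf (1)} The system \eqref{sys2} is not finite codimensional exactly controllable at any time.

\smallskip
\noindent{\bf (2)} There are no $T,s,C>0$ such that $|A^{-s}\phi_0|\le C|\cos(t\sqrt A)\phi_0|_{L^2((0,T)\times\omega)}$ for all $\phi_0\in D(A)$.

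\smallskip
\noindent{\bf (3)} For each $T\ge9$, the system \eqref{sys2} is approximately controllable. There is a target, reachable from zero, for which the optimal control of {\bf (P)} with $J(u)=\frac12|u|^2_{L^2(Q)}$ has no nonzero multiplier.
\end{theorem}

\noindent{\bf 2) Construction of quasimodes}

\begin{lemma}\label{quasi}
There is a constant $C_0$ with the following property. For each integer $k\ge1$ and each open ball $B\subset\{|x''|<d\}$, there are $\lambda\ge k+1$ and real $w,\phi\in C^\infty(\overline\Omega)$ such that
$$
\supp w\subset Z\times B,\quad\supp\phi\subset R\times B,\quad\phi|_{\pa\Omega}=0,\quad\phi\ne0,\quad|w|_{L^\infty}\le2^{-k},\quad|\nabla w|_{L^\infty}\le C_0,
$$
and $|\Delta\phi+\nabla w\cdot\nabla\phi+\lambda^2\phi|_{L^2}\le\lambda^{-k-1}|\phi|_{L^2}$.
\end{lemma}

\begin{proof}
Let $p$ be the center of $B$, and let $\lambda\in\pi\mathbb N$. Put $\e=\lambda^{-1/2}$, $\theta=\lambda x'$ and $X=\lambda^{1/4}(x''-p)$. We look for
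$$
\phi=e^{-|X|^2/2}U(x',X,\theta),\qquad w=\lambda^{-1}W(x',X,\theta).
$$
With $\mathsf D=\nabla_\theta+\e^2\nabla_{x'}$, a direct computation gives $\Delta\phi+\nabla w\cdot\nabla\phi+\lambda^2\phi=\lambda^2e^{-|X|^2/2}\mathcal E$, where
\begin{equation}\label{E}
\mathcal E=(\mathsf D\cdot\mathsf D+1)U+\e^2\mathsf DW\cdot\mathsf DU+\e^3(\nabla_X-X)\cdot(\nabla_X-X)U+\e^5\nabla_XW\cdot(\nabla_X-X)U.
\end{equation}

A {\it profile} is a real function which is a polynomial in $X$ and a trigonometric polynomial in $\theta$, with coefficients smooth in $x'\in[-3,3]^2$. Let $\Pi_j$ be the projection onto the modes $\cos\theta_j$ and $\sin\theta_j$, and let $\Pi=\Pi_1+\Pi_2$. The operator $\Delta_\theta+1$ vanishes on the range of $\Pi$ and is invertible on that of $1-\Pi$.

Let $\mathcal C_0$ be the space of profiles supported over $Z$. Let $\mathcal C$ be the space of profiles $F$ such that $\Pi_1F$ is supported over $R_1\cup R_3$, $\Pi_2F$ over $R_2\cup R_4$, and $(1-\Pi)F\in\mathcal C_0$. Then $\mathcal C_0\subset\mathcal C$. If $U$ and $W$ are polynomials in $\e$ with coefficients in $\mathcal C$ and $\mathcal C_0$, respectively, then the coefficients of $\mathcal E$ are in $\mathcal C$. We proceed in three steps.

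\step1 Put $U_0=A_1\sin\theta_1+A_2\sin\theta_2$. We claim that for each $F\in\mathcal C_0$ there are $W',U''\in\mathcal C_0$ with
\begin{equation}\label{solve}
\nabla_\theta W'\cdot\nabla_\theta U_0+(\Delta_\theta+1)U''=F.
\end{equation}
It suffices to solve $\Pi(\nabla_\theta W'\cdot\nabla_\theta U_0)=\Pi F$. Over $Z_1\cup Z_3$ we have $A_2=1$. There, the choice $W'=2(\Pi_1F)\sin\theta_2$ produces $\Pi_1F$ plus a multiple of $\sin\theta_2$. Adding $f_1\sin2\theta_2-f_2\cos2\theta_2$ to $W'$, with $f_1,f_2$ independent of $\theta$, adds $f_1\cos\theta_2+f_2\sin\theta_2$ to the result. So the equation can be solved there. Over $Z_2\cup Z_4$ we exchange the indices.

By \eqref{junc}, $-2\nabla_{x'}\cdot\nabla_\theta U_0\in\mathcal C_0$. Let $(W_0,U_2)$ be the above solution of \eqref{solve} for this right side. It does not depend on $X$, $k$ or $B$. For $U=U_0+\e^2U_2$ and $W=W_0$, we have $\mathcal E=O(\e^3)$.

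\step2 Suppose that $U=U_0+O(\e)$, $W=W_0+O(\e)$ and $\mathcal E=\e^jF+O(\e^{j+1})$, with $j\ge3$ and $F\in\mathcal C$. Add $\e^{j-2}U'+\e^jU''$ to $U$ and $\e^{j-2}W'$ to $W$, where $U'=\Pi U'$. The coefficients of $\mathcal E$ of order less than $j$ remain zero. Since $2j-2>j$, the one of order $j$ becomes
\begin{equation}\label{coef}
F+2\nabla_{x'}\cdot\nabla_\theta U'+\nabla_\theta W_0\cdot\nabla_\theta U'+\nabla_\theta W'\cdot\nabla_\theta U_0+(\Delta_\theta+1)U''.
\end{equation}

Over $R_1$, take $\Pi_1U'=\vartheta(x_1+1)H$, where $H=\Pi_1H$ solves
$$
2\pa_{x_1}\pa_{\theta_1}H=-\Pi_1F,\qquad H|_{x_1=3}=0.
$$
In the same way, define $\Pi_1U'$ over $R_3$, and $\Pi_2U'$ over $R_2$ and $R_4$, always integrating from the outer end. Extend these functions by zero. Then $U'\in\mathcal C$, $U'$ vanishes over the boundary of the square, and the sum of the first three terms of \eqref{coef} is in $\mathcal C_0$. By \eqref{solve}, we can choose $W'$ and $U''$ so that \eqref{coef} vanishes.

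By induction, for any $N$ we reach $\mathcal E=O(\e^N)$, with profiles independent of $\lambda$. Since $\sin3\lambda=0$, the resulting $\phi$ vanishes over the boundary of the square.

\step3 Let $\chi\in C_0^\infty(\{|X|<2\})$ equal $1$ for $|X|\le1$. Multiply $\phi$ by $\chi(X/\log\lambda)$ and $w$ by $\chi(X/(2\log\lambda))$. Fix $N$ and let $\lambda\to\infty$. The support conditions hold for large $\lambda$. The errors due to the cut-offs are $O(\lambda^{-\infty})$, because of the Gaussian factor. Polynomials in $X$ are bounded by powers of $\log\lambda$ on the supports. Hence
$$
|w|_{L^\infty}=O(\lambda^{-1}),\qquad|\nabla w|_{L^\infty}\le|\chi|_{L^\infty}|\nabla_\theta W_0|_{L^\infty}+o(1),\qquad|\phi|_{L^2}\ge c\lambda^{-(n-2)/8},
$$
and the residual is $O(\lambda^{2-N/2})$. It remains to choose first $N$ and then $\lambda$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ex1}]
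Since $n\ge3$, there are disjoint balls $B_k\subset\{|x''|<d\}$ shrinking to the origin. Let $\lambda_k,w_k,\phi_k$ be given by Lemma \ref{quasi} for $(k,B_k)$, and set $w=\sum_kw_k$. The supports are disjoint. Hence $w$ is Lipschitz, and it is smooth outside $Z\times\{0\}$. After normalization, the $\phi_k$ are orthonormal in $L^2(\Omega,e^wdx)$, they vanish on $\omega$, and
$$
|(A-\lambda_k^2)\phi_k|\le\lambda_k^{-k}.
$$
By Duhamel's formula, $|\cos(t\sqrt A)\phi_k-\cos(t\lambda_k)\phi_k|\le t^2\lambda_k^{-k}/2$. Therefore
\begin{equation}\label{small}
|\cos(t\sqrt A)\phi_k|_{L^2((0,T)\times\omega)}\le C_T\lambda_k^{-k}.
\end{equation}

For the weighted scalar product, the adjoint system of \eqref{sys2} is $\phi_{tt}+A\phi=0$, with data in $L^2(\Omega)\times H^{-1}(\Omega)$. The data $(\phi_k,0)$ are normalized and tend weakly to zero. So \eqref{small} contradicts \eqref{G}, and {\bf (1)} holds. By the spectral theorem, $|A^{-s}\phi_k|\ge\frac12(\lambda_k^2+1)^{-s}$. This and \eqref{small} give {\bf (2)}.

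For {\bf (3)}, we use Tataru's theorem \cite{Tat} in the following form. Let $\phi$ solve a wave equation with smooth time independent coefficients in $(0,T)\times O$, and vanish on $(0,T)\times O_0$, where $O_0\subset O$ are open. Then $\phi$ vanishes near $(t,x)$ if $x$ is joined to $O_0$ by a path in $O$ of length less than $\min(t,T-t)$. Weak solutions are covered by mollification in $t$. Take $O=\{x\in\Omega\mid x''\ne0\}$. Each of its points is joined in $O$ to $\omega$ by a path of length at most $2d$. So an adjoint state which vanishes on $(0,T)\times\omega$ vanishes for $t$ near $T/2$, and hence identically. Thus $\LL^*$ is injective, which is the approximate controllability.

By {\bf (1)}, the range of $\LL$ is then not closed, and neither is that of $\LL^*$. Choose $\bar u$ in the closure of the range of $\LL^*$, but not in this range. It is orthogonal to $\ker\LL$, so it is the control of minimal norm for the target $\LL\bar u$. If $\psi^0\bar u+\LL^*\Phi_T=0$, then $\psi^0=0$, and hence $\Phi_T=0$.
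\end{proof}

\begin{remark}
The proof of Lemma \ref{quasi} also works for $n=2$, without the variable $X$. Thus, in Corollary \ref{cor2}, the control cost need not be bounded on bounded subsets of $L^\infty$, even for smooth gradient fields $b$. What is missing in the plane is the room to place infinitely many $w_k$ side by side.
\end{remark}

\subsection{Example 2. Time dependent coefficients in dimension two}

Reflect the square $[-3,3]^2$ repeatedly in its sides. Then $R$, $A_1$ and $A_2$ extend to the flat torus $M=\R^2/(12\mathbb Z)^2$. The extended $A_j$ are smooth, and by \eqref{junc},
\begin{equation}\label{junc2}
A_2\pa_1A_1=\pa_1A_1,\qquad A_1\pa_2A_2=\pa_2A_2.
\end{equation}
Let $\omega$ be the complement of the extended set $R$. As before, GCC holds in time $9$ for small $d$.

\begin{theorem}\label{ex2}
There is a bounded real Lipschitz function $w$ on $\R\times M$ such that the system
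$$
y_{tt}-\Delta y+w_ty_t-\nabla w\cdot\nabla y=\chi_\omega u
$$
is not finite codimensional exactly controllable at any time.
\end{theorem}

\begin{proof}
Take smooth $12$-periodic functions $f_k$ and $\wt f_k$ of the variable $t-x_1-x_2$. We require that the $\wt f_k$ have disjoint supports, that $0\le\wt f_k\le1$, that $\wt f_k=1$ near $\supp f_k$, and that $|f_k|_{L^2(0,12)}=1$. These functions are annihilated by $\pa_t+\pa_1$ and $\pa_t+\pa_2$. For $\lambda\in\pi\mathbb N$, put $\theta_j=\lambda(x_j-t)$ and
$$
W=4(\pa_1A_1\sin\theta_1\cos\theta_2+\pa_2A_2\cos\theta_1\sin\theta_2),\qquad w_k=\lambda^{-1}\wt f_kW,
$$
$$
\phi_k=f_k\big(A_1\sin\theta_1+A_2\sin\theta_2+\lambda^{-1}U(x,\theta)\big).
$$
Let $r_k=\pa_t^2\phi_k-\Delta\phi_k+\pa_tw_k\pa_t\phi_k-\nabla w_k\cdot\nabla\phi_k$. The coefficient of $\lambda$ in $r_k$ is $f_k$ times
$$
-2\pa_1A_1\cos\theta_1-2\pa_2A_2\cos\theta_2+A_2\cos\theta_2\,\pa_{\theta_1}W+A_1\cos\theta_1\,\pa_{\theta_2}W+2\pa_{\theta_1}\pa_{\theta_2}U.
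$$
By \eqref{junc2}, the sum of the first four terms contains only the frequencies $(\pm1,\pm2)$ and $(\pm2,\pm1)$. So it is cancelled by a $U$ with these frequencies, supported over $R$.

Then $r_k=O(1)$ as $\lambda\to\infty$, for fixed $k$. All frequencies $(m_1,m_2)$ in $r_k$ and $\phi_k$ have $m_1+m_2$ odd, and so they are nonzero. Also, each closed line $x_1+x_2=\mbox{const}$ in $M$ meets the set $\{A_1\ne0\}$. Hence we can choose $\lambda=\lambda_k$ so large that, for all $t$ and with constants independent of $k$,
$$
|w_k|\le2^{-k},\qquad|\nabla_{t,x}w_k|\le C,\qquad c\le|\phi_k(t)|_{L^2}\le C,\qquad|\pa_t\phi_k(t)|_{H^{-1}}\le C,
$$
$$
|r_k(t)|_{H^{-1}}+|\phi_k(t)|_{H^{-1}}+|\pa_t\phi_k(t)|_{H^{-2}}\le1/k.
$$
The function $w=\sum_kw_k$ is bounded and Lipschitz. For $T>0$, the functionals
$$
\ell_k(y^0,y^1)=\int_Me^{w(T)}\big(y^1\phi_k(T)-y^0\pa_t\phi_k(T)\big)dx
$$
on $Y$ tend weakly to zero, and their norms are bounded below. Since $\phi_k=0$ over $\omega$, Green's formula gives $\ell_k(\LL u)=-\int_Qe^wy\,r_k$. Therefore $|\ell_k(\LL u)|\le C_Tk^{-1}|u|_{L^2(Q)}$. This contradicts \eqref{G}, which is also the criterion for time dependent coefficients (\cite{LLZ}).
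\end{proof}

\begin{remark}
The examples concern particular geometries. We do not characterize the control regions for which all bounded first order coefficients are admissible when $n\ge3$. Nor do we claim that GCC, in the sense of Definition \ref{ray}, is necessary for every Lipschitz metric.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{super}]
We follow \cite[Section 8.2]{AGS} and \cite{Man}. Let $G_\e$ be a Gaussian mollifier, $\sigma_\e=G_\e*\sigma$ and $V_\e=(G_\e*(V\sigma))/\sigma_\e$. The fields $V_\e$ are smooth and uniformly bounded, and $|\dv(V_\e\sigma_\e)|\le C\sigma_\e$. So the flow of $V_\e$ at time $s$ carries $\sigma_\e$ to a measure which is at most $e^{C|s|}\sigma_\e$.

Let $\Lambda_\e$ be the image of $\sigma_\e$ under the map which sends a point to its trajectory. These measures are tight. Any limit $\Lambda$ has marginals as stated. For a bounded uniformly continuous field $F$,
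$$
\int\Big|\gamma(s)-\gamma(0)-\int_0^sF(\gamma(s'))ds'\Big|d\Lambda_\e(\gamma)\le C'\int|V_\e-F|\,d\sigma_\e\le C'\int|V-F|\,d\sigma+o(1).
$$
Let $\e\to0$, and then let $F\to V$ in $L^1(\sigma)$, using the bound on the marginals of $\Lambda$. It follows that $\Lambda$-a.e. curve is an integral curve of $V$.
\end{proof}

\begin{proof}[Proof of the assertion on smooth metrics in Remark \ref{smooth}]
In the geodesic collar, $|\xi|_g^2=\xi_n^2+p(x',|x_n|,\xi')$ with $p$ smooth. Put $k=-\frac12\pa_np$. Along a ray, $(x',\xi')$ satisfies the classical equations and $\dot x_n=\xi_n$. Also $|\dot\xi_n|\le|k|$, with $\dot\xi_n=k\sgn x_n$ where $x_n\ne0$. Suppose that $x_n(s_0)=0$.

If $\xi_n(s_0)\ne0$, the projected curve has a transversal reflection at $s_0$. Now let $\xi_n(s_0)=0$. There are three cases.

If $k(s_0)>0$, then $x_n\ne0$ a.e. near $s_0$, because $\xi_n=0$ a.e. on $\{x_n=0\}$ and the ray spends zero time in $\mathcal D$. Thus $|x_n|''\ge k>0$ in the sense of distributions. So the contact is isolated, and the projected curve is an ordinary geodesic near $s_0$.

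If $k(s_0)=0$, then $\xi_n(s)=o(s-s_0)$, and the derivative of the projected curve at $s_0$ is the gliding vector field.

If $k(s_0)<0$, then $e=1-p(x',0,\xi')$ is comparable to $\xi_n^2+|x_n|$ near $s_0$, and $|\dot e|\le C|x_n|\le Ce$. So $e\equiv0$ near $s_0$, and the curve glides along the boundary.

These are the conditions which define a generalized bicharacteristic (\cite[Definition 24.3.7]{Hor}).
\end{proof}

\end{document}
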